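\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}

\title{The Number of Factors Needed to Reproduce\\ Higher-Order Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooley and Thibaud showed that the pairwise tail dependence matrix of any regularly varying vector on the positive orthant is shared by a transformed-linear combination of finitely many independent factors. We extend their theorem to all angular moments up to any order $d\ge3$, and determine the number of factors required up to an additive constant. In dimension $p$, we prove that $\binom{p+d-1}{d}-p$ factors always suffice, and that $\binom{p+d-1}{d}-p-c_d$ can be necessary, where $c_d$ does not depend on $p$. Equivalently, we find the maximal cp-rank of completely positive tensors of each order $d\ge3$ with bounded error. We give consequences for sparse dependence, angular densities and cubature on the simplex.
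\end{abstract}

\section{Introduction}

Factor models are among the few descriptions of extremal dependence that stay tractable in high dimensions. Their angular measures have one atom per factor, and they approximate any dependence structure as the number of factors grows (Foug\`eres et al., 2013). Cooley and Thibaud (2019, Proposition 5) prove that finitely many factors reproduce exactly a matrix of pairwise summaries, whose entries go back to Larsson and Resnick (2012). Their result does not address the joint behavior of three or more variables, on which many risk calculations depend.

Counting factors is a question about completely positive rank, or cp-rank. For $p\times p$ matrices with $p\ge5$, the largest cp-rank is at most $p(p+1)/2-4$ (Shaked-Monderer et al., 2015) and at least $p(p-3)/2-1$ (Lavi, 2026), the latter improving the order of the gap left by Bomze et al.\ (2015) and Schachinger (2020). Summaries of order $d$ form a symmetric tensor with
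\[
D(p)=\binom{p+d-1}{d}
\]
distinct entries. The theorem of Richter (1957) and Tchakaloff (1957) shows that $D(p)$ factors suffice, and di Dio and Schm\"udgen (2018, Theorem 13) reduce this to $D(p)-1$. Schachinger (2020) gives lower bounds for tensors which agree with $D(p)$ to leading order as $p\to\infty$. Bounds of the same kind for moment problems on cubes and Euclidean spaces are due to di Dio and Kummer (2021).

We improve both sides until only a constant separates them. Let $q_d(p)$ be the least number of factors that suffices to reproduce the angular moments up to order $d$ of every $p$-dimensional regularly varying vector. Our main result is that for each $d\ge3$ there is a constant $c_d$ such that
\begin{equation}\label{main}
\binom{p+d-1}{d}-p-c_d\ \le\ q_d(p)\ \le\ \binom{p+d-1}{d}-p\qquad(p\ge2).
\end{equation}

We work in the setting of Cooley and Thibaud (2019). Write $X\in RV_+^p(2)$ if $X$ takes values in $\R_+^p=[0,\infty)^p$ and $n\Pr(n^{-1/2}X\in\cdot)$ converges vaguely to a nonzero measure $\nu_X$ with
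\[
\nu_X\{v:\|v\|_2>u,\ v/\|v\|_2\in B\}=u^{-2}H_X(B).
\]
The angular measure $H_X$ is a finite measure on the nonnegative part of the Euclidean unit sphere. Let $Z_1,\dots,Z_q$ be independent with $\Pr(Z_j\le u)=\exp(-u^{-2})$, and let $t(u)=\log(1+e^u)$ act componentwise. For a nonnegative $p\times q$ matrix $A$ with nonzero columns $a_j$, the transformed-linear model with $q$ factors is $A\circ Z=t\{At^{-1}(Z)\}$. By their Corollary 1, $A\circ Z\in RV_+^p(2)$ and
\begin{equation}\label{angular}
H_{A\circ Z}=\sum_{j=1}^q\|a_j\|_2^2\,\delta_{a_j/\|a_j\|_2}.
\end{equation}
Throughout, $d\ge3$ is fixed and $p\ge2$.

\section{Tail dependence tensor}\label{sec:tensor}

Define the tail dependence tensor of order $d$ by
\[
\Sigma_X^{(d)}=\int\|w\|_1^{2-d}\,w^{\otimes d}\,{\rm d}H_X(w).
\]
Its entries are the moments of degree $d$ of the angular measure associated with the $L_1$ norm. Summing over one index gives $\Sigma_X^{(d-1)}$, and $\Sigma_X^{(2)}$ is the tail pairwise dependence matrix. A model which reproduces $\Sigma_X^{(d)}$ therefore satisfies the conclusion of Cooley and Thibaud's theorem.

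It also reproduces more. An entry of $\Sigma_X^{(d)}$ is positive exactly when $H_X$ charges the directions in which all the indexed components are positive. The tensor thus records which groups of at most $d$ variables can be extreme together. For example, with $e_i$ the coordinate vectors of $\R^3$, the models with columns
\[
(e_1+e_2,\ e_1+e_3,\ e_2+e_3)\quad\mbox{and}\quad(e_1,\ e_2,\ e_3,\ e_1+e_2+e_3)
\]
have the same pairwise matrix, but only the second has three-way extremes.

Let $\W\subset\R_+^p$ be a closed cone, not necessarily convex. Denote by $K_q(\W)$ the set of sums of at most $q$ tensors $v^{\otimes d}$ with $v\in\W$, by $K(\W)$ the union of these sets, and by $h(\W)$ the dimension of its span. Carath\'eodory's theorem gives $K(\W)=K_{h(\W)}(\W)$. All these sets are closed, because the entries of $v^{\otimes d}$ sum to $\|v\|_1^d$. Forms $F$ of degree $d$ are the linear functionals on symmetric tensors, through $\langle F,v^{\otimes d}\rangle=F(v)$. Hence $h(\W)$ is also the dimension of the space of such forms restricted to $\W$.

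A tensor $T\in K(\R_+^p)$ is called completely positive (Qi et al., 2014). Its cp-rank is the least $q$ with $T\in K_q(\R_+^p)$.

\begin{proposition}\label{prop:rank}
The tensors $\Sigma_X^{(d)}$ with $X\in RV_+^p(2)$ are exactly the nonzero completely positive tensors. The least number of columns of a nonnegative $A$ with $\Sigma^{(d)}_{A\circ Z}=\Sigma^{(d)}_X$ is the cp-rank of $\Sigma^{(d)}_X$.
\end{proposition}

Thus $q_d(p)$ is the maximal cp-rank in order $d$ and dimension $p$. All proofs are in the appendix.

\section{Removing factors by rescaling}

Carath\'eodory's argument changes only the weights of the atoms. On the orthant one can also rescale each coordinate of each atom. For a subspace $E\subset\R^p$ containing the vector ${\bf 1}$ of ones, call $\W$ $E$-invariant if
\[
e^\xi v=(e^{\xi_1}v_1,\dots,e^{\xi_p}v_p)\in\W\qquad(\xi\in E,\ v\in\W).
\]
Join two indices when they occur together in a nonzero entry of $T$, and call $T$ connected if the resulting graph on $\{1,\dots,p\}$ is connected. Each dimension of $E$ after the first saves a factor.

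\begin{proposition}\label{prop:scale}
If $\W$ is closed and $E$-invariant, then every connected $T\in K(\W)$ belongs to $K_q(\W)$, where $q=h(\W)-\dim E+1$.
\end{proposition}

The proof uses the optimality conditions of an auxiliary minimization, a device applied to quadrature by Riener and Schweighofer (2018). One more factor is saved by moving $T$ to the boundary of the completely positive cone with a linear map whose inverse is nonnegative. That idea comes from the matrix argument of Shaked-Monderer et al.\ (2013).

\begin{proposition}\label{prop:upper}
For every $X\in RV_+^p(2)$ there is a nonnegative matrix $A$ with at most $D(p)-p$ columns such that $\Sigma^{(j)}_{A\circ Z}=\Sigma^{(j)}_X$ for $j=2,\dots,d$.
\end{proposition}

\section{Dependence which requires many factors}

In the worst case, only boundedly many further factors can be saved.

\begin{proposition}\label{prop:lower}
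There is a constant $c_d$ such that, for every $p$, some $X\in RV_+^p(2)$ has a tensor $\Sigma_X^{(d)}$ of cp-rank at least $D(p)-p-c_d$.
\end{proposition}

Propositions \ref{prop:rank}, \ref{prop:upper} and \ref{prop:lower} together give (\ref{main}).

The starting point is a known principle: a nonnegative form with finitely many zero rays, whose union is $\W$, yields a tensor of cp-rank $h(\W)$ (Bomze et al., 2015; di Dio and Schm\"udgen, 2018, Theorem 18). We apply it to three forms in succession, each nonnegative on the common zeros of its predecessors. The difficulty is to make $h(\W)$ large. A single form of degree $j<d$ vanishing on $\W$ costs a multiple of $p^{d-j}$ dimensions, which rules out grids of zeros such as those of di Dio and Kummer (2021).

We split the variables into a vector $y$ of bounded length and a matrix $x$ with $2d$ columns. The first two forms confine $y$ to finitely many rays, each of which can be placed freely in an open set. They are built from monomials and from arithmetic--geometric mean forms (Reznick, 1989). Over each ray, the third form poses a minimization problem in $x$ whose solutions are the row permutations of one matrix with at most $d$ nonzero rows. Because of this symmetry, a bounded number of rays is enough however many rows $x$ has. We choose them so that a form vanishing on $\W$ is determined by its terms in $y$ alone and by its pure powers of entries of $x$. There are only $p+O(1)$ such terms.

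\section{Applications}

\subsection{Sparse dependence and angular densities}

When many groups of variables cannot be extreme together, the saving in Proposition \ref{prop:scale} adds to that from the zero entries. On the other hand, the need for many factors is not confined to discrete angular measures.

\begin{corollary}\label{cor:extremes}
(i) If $\Sigma_X^{(d)}$ is connected and has $N$ nonzero entries, counted up to permutation of indices, then $N-p+1$ factors reproduce it.

(ii) At least $D(p)-p-c_d$ factors are needed throughout a nonempty weakly open set of angular measures. This set contains measures with smooth positive densities.
\end{corollary}

\subsection{Cubature on the simplex}

A positive cubature rule of degree $d$ for a measure on a simplex is a finitely supported positive measure on that simplex which gives the same integral to every polynomial of degree at most $d$.

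\begin{corollary}\label{cor:cubature}
Every finite positive measure on a simplex of dimension $n\ge1$ has a positive cubature rule of degree $d$ with at most $\binom{n+d}{d}-n-1$ nodes. Some measures require at least $\binom{n+d}{d}-n-1-c_d$ nodes.
\end{corollary}

\section{Discussion}

For each $d\ge3$, the number of factors needed to reproduce tail dependence of order $d$ differs by a bounded amount from an explicit polynomial in $p$. For three-way dependence it is $p(p-1)(p+4)/6-O(1)$. Since only (\ref{angular}) is used, the results hold equally for max-linear models.

We have not determined the additive constant. The value of $c_d$ given by the proof is large, so the lower bound is informative only in high dimensions, and we do not know whether $q_d(p)=D(p)-p$ for all large $p$. The construction needs $d\ge3$, because it uses a quadratic form in $x$ whose coefficients have positive degree $d-2$ in $y$. The upper bound is an existence statement, and we make no claim about the cost of computing the factors.

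\appendix
\section{Appendix}

\subsection{Lemmas}

The first lemma serves the upper bound. Given $E$, the weight of a monomial $v^\alpha$ is the functional $\xi\mapsto\alpha^T\xi$ on $E$. For a form $F$, let $F_\psi$ be the sum of its terms of weight $\psi$, and put $F^\xi=\sum_i\xi_iv_i\,\partial F/\partial v_i$.

\begin{lemma}\label{lem:weights}
Let $\W$ be closed and $E$-invariant, and let $F$ be a form of degree $d$ which is not identically zero on $\W$. Then
\[
\W'=\{v\in\W:F^\xi(v)=0\mbox{ for all }\xi\in E\}
\]
is closed and $E'$-invariant for a subspace $E'$ with ${\bf 1}\in E'\subset E$ and
\[
h(\W')-\dim E'\le h(\W)-\dim E-1.
\]
If two of the $F_\psi$ are not identically zero on $\W$, then $E'\ne E$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:weights}:}
Let $\Psi$ be the set of weights for which $F_\psi$ is not identically zero on $\W$. Since $F_\psi(e^\xi v)=e^{\psi(\xi)}F_\psi(v)$, these $F_\psi$ are linearly independent on $\W$. There $F^\xi=\sum_{\psi\in\Psi}\psi(\xi)F_\psi$, so the restrictions of the $F^\xi$ form a space of dimension $\dim{\rm span}\,\Psi$. They vanish on $\W'$, and hence $h(\W')\le h(\W)-\dim{\rm span}\,\Psi$.

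Let $E'$ be the subspace on which all $\psi\in\Psi$ agree. It contains ${\bf 1}$, leaves $\W'$ invariant, and is proper if $|\Psi|\ge2$. The differences of elements of $\Psi$ span a space of dimension $\dim E-\dim E'$ and vanish at ${\bf 1}$, whereas $\psi({\bf 1})=d$. Thus $\dim{\rm span}\,\Psi=\dim E-\dim E'+1$. \hfill$\square$\medskip

The remaining lemmas serve the lower bound. Put $r=2d$ and fix $k\ge d$. For $x\in\R^{k\times r}$, write $x_i\in\R^r$ for row $i$ and $z_a=\sum_ix_{ia}$ for the sum of column $a$. We identify $\R^{d\times r}$ with the matrices whose last $k-d$ rows vanish. For a symmetric $r\times r$ matrix $Q$ and $b\in\R^r$, define
\[
f(x;Q,b)=\frac12\sum_{i=1}^kx_i^TQx_i+\sum_{a=1}^r\Big(\frac{z_a^d}{d}-b_az_a\Big).
\]
Then $\partial f/\partial x_{ia}=(Qx_i)_a-\lambda_a$, where $b$ and $\lambda$ are always related by
\begin{equation}\label{lambda}
b_a=\lambda_a+z_a^{d-1}.
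\end{equation}

A labelling is an injection $\ell$ from a nonempty set $J\subset\{1,\dots,d\}$ of rows into the set of columns. Write $L=\ell(J)$, and $C$ for the other columns. The cells of $\ell$ are the pairs $(i,\ell(i))$ and $(i,a)$ with $i\in J$ and $a\in C$. Let $V_\ell$ be the set of real triples $(x,Q,\lambda)$ such that $x$ vanishes off the cells, $x_{i\ell(i)}\ne0$ for $i\in J$, and
\[
(Qx_i)_a=\lambda_a\quad\mbox{at every cell }(i,a).
\]
The entries of $x$ at the cells, the $\lambda_a$ with $a\in C$, and the blocks $Q_{CC}$ and $Q_{LL}$ are free coordinates on $V_\ell$. Indeed, the equation at $(i,a)$ with $a\in C$ determines $Q_{a\ell(i)}$, and the equation at $(i,\ell(i))$ then determines $\lambda_{\ell(i)}$. So $V_\ell$ is the graph of a rational map, and a polynomial vanishing on a nonempty relatively open subset vanishes on all of $V_\ell$.

\begin{lemma}\label{lem:min}
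Each $V_\ell$ has a nonempty relatively open subset $U_\ell$ with the following properties. For $(x,Q,\lambda)\in U_\ell$, no entry of $Q$ or $b$ is zero, and the minimizers of $f(\cdot;Q,b)$ on $\R_+^{k\times r}$ are exactly the row permutations of $x$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:min}:}
Let $l,l'$ range over $L$. Put $b^0_l=0$ and $b^0_a=|J|^{d-1}$ for $a\in C$, and define $Q^0$ by
\[
\frac12v^TQ^0v=\sum_{a\in C}\Big(v_a-\sum_lv_l\Big)^2+\sum_{l<l'}v_lv_{l'}-\frac12\sum_lv_l^2.
\]
Then
\begin{align*}
f(x;Q^0,b^0)={}&\sum_i\sum_{a\in C}\Big(x_{ia}-\sum_lx_{il}\Big)^2+\sum_i\sum_{l<l'}x_{il}x_{il'}+\sum_l\sum_{i<i'}x_{il}x_{i'l}\\
&+\sum_l\Big(\frac{z_l^d}{d}-\frac{z_l^2}{2}\Big)+\sum_{a\in C}\Big(\frac{z_a^d}{d}-|J|^{d-1}z_a\Big).
\end{align*}
The indicator matrix $x^0$ of the cells minimizes all five sums on the orthant, so every minimizer does. This forces $z_l=1$, a single nonzero entry in each column of $L$, distinct rows for these entries, and $x_{ia}=\sum_lx_{il}$ for $a\in C$. Hence the minimizers are the row permutations of $x^0$. The triple $(x^0,Q^0,\lambda^0)$ given by (\ref{lambda}) lies in $V_\ell$, with $\lambda_a^0=0$ for $a\in C$.

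Call $(i,l)$ idle if $l\in L$ and $(i,l)$ is not a cell. At $x^0$, the partial derivative in each idle entry is at least 1. The Hessian in the other entries is positive definite. To see this, note that the second and third sums vanish when the idle entries are zero. The fourth then has second derivative $d-2>0$ in each $x_{i\ell(i)}$. The first and fifth are convex, and the first is positive definite in the columns of $C$.

By continuity there is a convex neighborhood $\mathcal N$ of $x^0$ in the orthant on which, for all $(Q,b)$ near $(Q^0,b^0)$, the idle derivatives are positive and the Hessian in the other entries is positive definite. At most one point of $\mathcal N$ then satisfies the first-order conditions for a minimum on the orthant: its idle entries must vanish, and it must minimize a strictly convex function of the others. As $d\ge3$, the function $f$ is coercive on the orthant, uniformly for bounded $(Q,b)$. So for $(Q,b)$ close enough to $(Q^0,b^0)$, minimizers exist and each has a row permutation in $\mathcal N$.

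Now take $(x,Q,\lambda)\in V_\ell$ close to $(x^0,Q^0,\lambda^0)$ with $\lambda_a<0$ for all $a\in C$. Such triples form a nonempty open set, since these $\lambda_a$ are free coordinates. The derivative of $f$ at $x$ is zero at the cells, positive at the idle entries, and equal to $-\lambda_a>0$ at the remaining entries. Thus $x$ is the unique first-order point in $\mathcal N$, and by symmetry its row permutations are the minimizers.

Finally, no entry of $Q$ or $b$ vanishes identically on $V_\ell$. The blocks $Q_{CC}$ and $Q_{LL}$ are free, $Q_{al}$ and $b_a$ vary with $\lambda_a$ for $a\in C$, and $b_l$ varies with $Q_{ll}$. Removing their zero sets gives $U_\ell$. \hfill$\square$\medskip

Assign degrees $1$, $d-2$, $d-1$ and $d-1$ to the entries of $x\in\R^{d\times r}$, $Q$, $b$ and $\lambda$, respectively.

\begin{lemma}\label{lem:poly}
Let $P(x,Q,b)$ be a polynomial of degree at most $d$ in this sense, with $P(0,Q,b)=0$ and with no term $x_{ia}^d$. If $P$ vanishes on every $U_\ell$, with $b$ given by (\ref{lambda}), then $P=0$.
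\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:poly}:}
Substitution of (\ref{lambda}) gives a polynomial in $(x,Q,\lambda)$ of degree at most $d$. It vanishes on every $V_\ell$, and each of its terms contains an entry of $x$. Let $P_j$ collect the terms with exactly $j$ factors from $(Q,\lambda)$. Since $V_\ell$ is invariant under a common scaling of $Q$ and $\lambda$, each $P_j$ vanishes on every $V_\ell$.

A monomial of $P_0$ involves at most $d$ columns. As $r=2d$, its variables are cells of a labelling with $J=\{1,\dots,d\}$ whose labels avoid those columns. The entries at the cells are free, so $P_0=0$.

If $j\ge2$, a term of $P_j$ has degree at least $2d-3$. It can occur only if $d=3$ and it is the product of one entry of $x$ and two entries of $Q$. For $J=\{i\}$, the set $V_\ell$ allows any $Q$ and any row $x_i$ with $x_{i\ell(i)}\ne0$. Hence $P_j=0$. We are left with
\begin{equation}\label{linear}
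P={\rm tr}\{QM(x)\}-\sum_a\lambda_ag_a(x),\qquad\lambda_a=b_a-z_a^{d-1},
\end{equation}
where the $g_a$ are linear forms and $M$ is a symmetric matrix of polynomials of degree at most two without constant terms.

Take $J=\{i,j\}$, $\ell(i)=l$, $\ell(j)=l'$ and $a\in C$. Let the entries of $x$ in $J\times C$ be arbitrary, and for $\epsilon\ne0$ put
\begin{gather*}
x_{il}=\epsilon^2,\quad x_{jl'}=\epsilon,\quad Q_{al}=Q_{la}=1,\quad Q_{al'}=Q_{l'a}=\epsilon,\\
\lambda_a=\epsilon^2,\quad\lambda_l=x_{ia},\quad\lambda_{l'}=\epsilon x_{ja},
\end{gather*}
with all other entries zero. This is a point of $V_\ell$. Letting $\epsilon\to0$ in (\ref{linear}) gives $2M_{al}(x)=x_{ia}g_l(x)$ for $x$ supported on $J\times C$. Exchanging $i$ and $j$ gives $2M_{al}(x)=x_{ja}g_l(x)$, so $g_l$ vanishes on that subspace. Since $i$, $j$ and $l'$ are arbitrary, $g_l$ involves only column $l$. But by (\ref{linear}) the coefficient of $x_{il}$ in $g_l$ is the coefficient of $x_{il}^d$ in $P(x,Q,b)$, which is zero. Thus $g_l=0$ for every $l$.

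Labellings of a single row now show that $M(x)=0$ whenever $x$ has one nonzero row. Therefore $M(x)=\sum_{i<j}M^{ij}(x_i,x_j)$ with each $M^{ij}$ bilinear. Return to $J=\{i,j\}$, and let $u,v,\eta\in\R^r$ be supported on $C$ with $\eta^Tu=\eta^Tv$. The choice
\[
x_i=u+\epsilon e_l,\quad x_j=v+\epsilon e_{l'},\quad Q=\eta\eta^T,\quad\lambda=Qu
\]
gives a point of $V_\ell$, and in the limit $\eta^TM^{ij}(u,v)\eta=0$. Rescaling $v$ extends this identity to all such vectors with $\eta^Tu\ne0$ and $\eta^Tv\ne0$, and continuity extends it to all $u,v,\eta$ supported on $C$. Each coefficient of $M^{ij}$ involves at most four columns. As $r\ge6$, these lie in $C$ for some choice of $l,l'$. Hence $M=0$. \hfill$\square$\medskip

We next introduce variables $y\in\R^m$. Put $\kappa=(d-2)r(r+1)/2+(d-1)r$, and partition $\{1,\dots,m\}$ into classes $N_0,\dots,N_\kappa$ whose sizes differ by at most one. Define
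\[
u_\nu(y)=\sum_{j\in N_\nu}y_j-\sum_{j\in N_0}y_j\qquad(\nu=1,\dots,\kappa).
\]
Let each entry $Q_{ac}(y)=Q_{ca}(y)$, $a\le c$, be a product of $d-2$ of these linear forms, and each $b_a(y)$ a product of $d-1$ of them, with every $u_\nu$ used exactly once. Then $f\{x;Q(y),b(y)\}$ is a form of degree $d$ in $(x,y)$.

Let $\Gamma$ be the set of monomials of degree $d$ in $(x,y)\in\R^{d\times r}\times\R^m$ which contain an entry of $x$ and are not pure powers $x_{ia}^d$. Let $\mathcal G$ be their span. For $\gamma\in\Gamma$, let $Y_\gamma$ be the set of $j$ such that $y_j$ divides $\gamma$, so that $|Y_\gamma|\le d-1$.

\begin{lemma}\label{lem:sets}
There is $m_0$, depending only on $d$, such that for $m\ge m_0$ there are sets $I_\gamma\subset\{1,\dots,m\}$, $\gamma\in\Gamma$, with the following properties. Call a set covered if it lies in some $I_\gamma$.

(i) $I_\gamma$ contains $Y_\gamma$, meets every class, and has at most $\kappa+d$ elements.

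(ii) $|I_\gamma\cap I_{\gamma'}|<d$ for $\gamma\ne\gamma'$.

(iii) A set is covered if all its $d$-element subsets are covered.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:sets}:}
We use the following form of the Lov\'asz local lemma (Alon and Spencer, 2016, Lemma 5.1.1, with each weight equal to twice the probability). Suppose that finitely many bad events are determined by independent variables. If, for each bad event, the probabilities of the bad events sharing a variable with it, itself included, sum to at most $1/4$, then all can be avoided.

Independently for each $\gamma$, form $I_\gamma$ by adding to $Y_\gamma$ one independent uniform element of each class. Then (i) holds. For a $d$-set $B$, put $\pi(\gamma,B)=\Pr(B\subset I_\gamma)$. For $0\le j\le d-1$, there are $O(m^{d-1-j})$ monomials with $|Y_\gamma\cap B|=j$, and each has $\pi(\gamma,B)=O(m^{j-d})$. All implied constants depend only on $d$. Therefore
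\[
\sum_\gamma\pi(\gamma,B)=O(m^{-1}),\qquad\sum_B\pi(\gamma,B)\le\binom{\kappa+d}{d}.
\]

A bad event of the first kind is $B\subset I_\gamma\cap I_{\gamma'}$ with $\gamma\ne\gamma'$. One of the second kind is that $B\subset I_\gamma$, $B'\subset I_{\gamma'}$ and $B''\subset I_{\gamma''}$, for three distinct monomials and three $d$-sets whose union has $d+1$ elements. Given $B$, there are $O(m)$ choices of $(B',B'')$. The bad events involving a given $\gamma$ thus have total probability $O(m^{-1})+O(m)O(m^{-2})$. Each event involves at most three monomials, so all can be avoided for large $m$. This gives (ii).

For (iii), any set with fewer than $d$ elements equals some $Y_\gamma$. Let $Y$ be a set of at least $d$ elements whose $d$-subsets are covered, and choose one of them, $B\subset I_\gamma$. If $j\in Y\setminus I_\gamma$, then $B\cup\{j\}$ is not covered, by (ii). Its $d$-subsets then lie in distinct members of the family, which is a bad event of the second kind. Hence $Y\subset I_\gamma$. \hfill$\square$\medskip

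Let $\Omega_\gamma$ be the set of $y\in\R_+^m$ with support $I_\gamma$ such that $d\,y_j^d<\sum_iy_i^d$ for every $j$. It is an open cone in $\R^{I_\gamma}$.

\begin{lemma}\label{lem:points}
For $m\ge m_0$ and $k\ge d$, there are points $(x^\gamma,y^\gamma)\in\R_+^{d\times r}\times\Omega_\gamma$, $\gamma\in\Gamma$, such that

(i) the minimizers of $f\{\cdot;Q(y^\gamma),b(y^\gamma)\}$ on $\R_+^{k\times r}$ are the row permutations of $x^\gamma$;

(ii) no nonzero $G\in\mathcal G$ vanishes at all these points.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem:points}:}
Fix $\gamma$ and write $I=I_\gamma$. The map $u=(u_1,\dots,u_\kappa)$ sends $\R^I$ onto $\R^\kappa$, because $I$ meets every class. The vector with $y_j=1/|I\cap N_\nu|$ for $j\in I\cap N_\nu$ satisfies $u(y)=0$. Its entries are at most 1, and at least $\kappa-d+2>d$ of them equal 1, so it lies in $\Omega_\gamma$. Hence the cone $u(\Omega_\gamma)$ contains a neighborhood of zero, and equals $\R^\kappa$.

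Let $\mathcal A_\gamma$ be the set of pairs $(x,y)$ with $y\in\Omega_\gamma$ such that $x$, $Q(y)$ and $b(y)$ correspond through (\ref{lambda}) to a point of some $U_\ell$. Every such pair has property (i). We claim that any $G\in\mathcal G$ vanishing on $\mathcal A_\gamma$ vanishes on $\R^{d\times r}\times\R^I$.

Complete $u$ to linear coordinates $(u,v)$ on $\R^I$. Call a monomial $\rho$ in these coordinates reduced if no entry of $Q(y)$ or $b(y)$ divides it. Every monomial is a reduced one times a product of such entries. On $\R^{d\times r}\times\R^I$ we can therefore write
\[
G(x,y)=\sum_{\rho\ {\rm reduced}}\rho(y)\,P_\rho\{x,Q(y),b(y)\},
\]
where each $P_\rho$ has degree at most $d$ in the sense of Lemma \ref{lem:poly}, vanishes at $x=0$, and has no term $x_{ia}^d$.

Fix a point of some $U_\ell$, with its $x$, $Q$ and $b$. The entries of $Q$ and $b$ are nonzero. Hence the fiber $\{y\in\R^I:Q(y)=Q,\ b(y)=b\}$ is parametrized by $v$ and by nonzero values of all but the last factor of each entry. It meets $\Omega_\gamma$ in a nonempty relatively open set, since $u(\Omega_\gamma)=\R^\kappa$.

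On the fiber, the reduced monomials are nonzero multiples of distinct Laurent monomials in these parameters. Indeed, the exponents $(n_1,\dots,n_j)$ of the factors of one entry become $(n_1-n_j,\dots,n_{j-1}-n_j)$, and this map is injective on vectors with minimum zero. So the reduced monomials are linearly independent on that open set, and every $P_\rho(x,Q,b)$ is zero. Lemma \ref{lem:poly} gives $P_\rho=0$, proving the claim.

Since $Y_\gamma\subset I$, the claim shows that the coefficient of $\gamma$ is zero in any $G\in\mathcal G$ vanishing on $\mathcal A_\gamma$. As a functional on $\mathcal G$, this coefficient is therefore a linear combination of evaluations at points of $\mathcal A_\gamma$. The coefficient functionals form a basis of the dual of $\mathcal G$, so their determinant is nonzero. Expanding it by multilinearity, we find one point in each $\mathcal A_\gamma$ such that the evaluations have nonzero determinant. This is (ii). \hfill$\square$

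\subsection{Proofs of propositions and corollaries}

\noindent{\em Proof of Proposition \ref{prop:rank}:}
The integrand defining $\Sigma_X^{(d)}$ lies in the closed convex cone $K(\R_+^p)$ and has positive entry sum, so the integral is a nonzero element of that cone. By (\ref{angular}),
\[
\Sigma^{(d)}_{A\circ Z}=\sum_j\|a_j\|_1^{2-d}a_j^{\otimes d}=\sum_jv_j^{\otimes d},\qquad v_j=\|a_j\|_1^{2/d-1}a_j.
\]
The map $a\mapsto\|a\|_1^{2/d-1}a$ is a bijection of $\R_+^p\setminus\{0\}$, which gives the remaining assertions. \hfill$\square$\medskip

\noindent{\em Proof of Proposition \ref{prop:scale}:}
We use induction on $\dim E$. The case $\dim E=1$ is Carath\'eodory's theorem. Otherwise $E$ contains a nonconstant $\xi$, and connectedness gives adjacent indices $i,j$ with $\xi_i\ne\xi_j$. As $T$ is completely positive, $T_{j\cdots j}$ and $T_{ij\cdots j}$ are positive. Let $\chi$ be the weight of $v_j^d$, and let $\Pi$ set to zero all entries of a tensor whose weight is not $\chi$. Define
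\[
T_s=T+(s-1)\Pi T,\qquad\sigma(S)=S_{j\cdots j}/T_{j\cdots j},
\]
so that $\sigma(T_s)=s$ and $T_1=T$.

The entry $(i,j,\dots,j)$ does not have weight $\chi$, so it is positive in every $T_s$. Consequently $T_s\in K(\W)$ forces $s>0$. There is thus a least such $s$, say $s_0\in(0,1]$. For $s>0$, all tensors near $T_s$ are connected.

With $\|\cdot\|$ the Euclidean norm, consider the convex functions
\[
\Phi_n^\pm(S)=n\|S-T_{\sigma(S)}\|^2\pm\sigma(S).
\]
Let $F$ be the derivative of $\Phi_n^\pm$ at $S$, regarded as a form of degree $d$. Differentiating in the direction $\Pi S$ gives
\begin{equation}\label{derivative}
\langle F,\Pi S\rangle=2n\|\Pi(S-T_{\sigma(S)})\|^2\pm\sigma(S).
\end{equation}

We claim that if $S$ is a connected local minimizer of $\Phi_n^\pm$ on $K(\W)$ or on $K_q(\W)$, and (\ref{derivative}) is nonzero, then
\begin{equation}\label{claim}
\langle F,S\rangle=0\quad\mbox{and}\quad S\in K_{q-1}(\W).
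\end{equation}
Write $S=\sum_lv_l^{\otimes d}$ with $v_l\in\W$, using as few terms as possible. Replacing one $v_l$ by $e^{\tau\eta}v_l$, with $\eta\in E$ and $\tau\in\R$, preserves feasibility. So $F^\eta(v_l)=0$, and every $v_l$ lies in the set $\W'$ of Lemma \ref{lem:weights}. Taking $\eta={\bf 1}$ gives $\sum_lF(v_l)=0$, whereas $\sum_lF_\chi(v_l)=\langle F,\Pi S\rangle\ne0$. Hence two of the $F_\psi$ are not identically zero on $\W$, and $E'\ne E$. By induction, $S$ is a sum of at most $h(\W')-\dim E'+1\le q-1$ terms from $\W'$. This proves the claim.

First let $S_n$ minimize $\Phi_n^+$ on $K(\W)$. It exists because $\sigma\ge0$ there, so that the sublevel sets are compact. From $\Phi_n^+(S_n)\le s_0$, the sequence is bounded and each limit point is some $T_s\in K(\W)$ with $s\le s_0$. Thus $S_n\to T_{s_0}$, and
\[
n\|S_n-T_{\sigma(S_n)}\|^2\le s_0-\sigma(S_n)\to0.
\]
So (\ref{derivative}) tends to $s_0\ne0$, and (\ref{claim}) holds for large $n$. By closedness, $T_{s_0}\in K_q(\W)$.

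Now let $s_1\ge s_0$ be the largest $s\le1$ with $T_s\in K_q(\W)$, and suppose that $s_1<1$. Let $S_n$ minimize $\Phi_n^-$ on $K_q(\W)\cap\{\sigma\le1\}$. From $\Phi_n^-(S_n)\le-s_1$ we obtain in the same way that $S_n\to T_{s_1}$ and that (\ref{derivative}) tends to $-s_1\ne0$. For large $n$ we have $\sigma(S_n)<1$, so $S_n$ is a local minimizer on $K_q(\W)$ and (\ref{claim}) applies.

It follows that $S_n+\tau v^{\otimes d}\in K_q(\W)$ for $v\in\W$ and $\tau\ge0$. Local minimality gives $F\ge0$ on $\W$, and so $\langle F,T\rangle\ge0$. By convexity,
\[
-1=\Phi_n^-(T)\ge\Phi_n^-(S_n)+\langle F,T-S_n\rangle\ge-\sigma(S_n)>-1.
\]
This contradiction shows that $s_1=1$. \hfill$\square$\medskip

\noindent{\em Proof of Proposition \ref{prop:upper}:}
By Proposition \ref{prop:rank}, it is enough to bound the cp-rank of any $T\in K(\R_+^p)$.

Suppose that $T$ is an interior point, and apply $I-\tau e_1e_2^T$ to each of its $d$ indices. The entry $(1,2,\dots,2)$ becomes $T_{12\cdots2}-\tau T_{2\cdots2}$, which is negative for large $\tau$. For some $\tau>0$ we therefore obtain a boundary point $T'$. The inverse matrix $I+\tau e_1e_2^T$ is nonnegative, so the cp-rank of $T$ is at most that of $T'$. We may thus assume that $T$ is on the boundary.

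There is then a nonzero form $F$, nonnegative on $\R_+^p$, with $\langle F,T\rangle=0$. Each vector in a nonnegative decomposition of $T$ minimizes $F$ on the orthant, and so is a zero of every $F^\xi$. Apply Lemma \ref{lem:weights} with $\W=\R_+^p$ and $E=\R^p$. If $T$ is connected, Proposition \ref{prop:scale} bounds its cp-rank by
\[
h(\W')-\dim E'+1\le D(p)-p.
\]

If $T$ is not connected, the indices split into two nonempty parts which no vector in the decomposition meets together. For $i$ and $j$ in different parts, $v_iv_j^{d-1}$ and $v_i^{d-1}v_j$ vanish on all these vectors. Since $d\ge3$, this gives at least $2(p-1)\ge p$ distinct monomials, and Carath\'eodory's theorem yields the same bound. \hfill$\square$\medskip

\noindent{\em Proof of Proposition \ref{prop:lower}:}
Take $c_d=D(m_0+dr)$. The assertion is trivial for $p<m_0+dr$. Otherwise write $p=kr+m$ with $k\ge d$ and $m_0\le m<m_0+r$, and identify $\R^p$ with the pairs $(x,y)\in\R^{k\times r}\times\R^m$. Take the sets of Lemma \ref{lem:sets} and the points of Lemma \ref{lem:points}. We construct three forms of degree $d$.

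The first is
\[
F_1=\sum_B\prod_{j\in B}y_j,
\]
summed over the $d$-sets which are not covered. It is nonnegative on the orthant. By Lemma \ref{lem:sets}(iii), it vanishes exactly when $y$ is supported in some $I_\gamma$.

For the second, recall that the vertices of the polytope $\{\theta\in[0,1]^{I_\gamma}:\sum_j\theta_j=d\}$ are the indicators of the $d$-subsets of $I_\gamma$. Since $y^\gamma\in\Omega_\gamma$, the point with coordinates $d(y_j^\gamma)^d/\sum_i(y_i^\gamma)^d$ is in its relative interior. So there are numbers $\omega_B>0$, indexed by the $d$-subsets of $I_\gamma$, with $(y_j^\gamma)^d=\sum_{B\ni j}\omega_B$. Put
\[
F_2=\sum_{j=1}^my_j^d-d\sum_\gamma\sum_{B\subset I_\gamma}\omega_B\prod_{j\in B}\frac{y_j}{y_j^\gamma}.
\]
If $y\ge0$ is supported in $I_\gamma$, Lemma \ref{lem:sets}(ii) removes the products belonging to other monomials, and
\[
F_2=\sum_{B\subset I_\gamma}\omega_B\Big\{\sum_{j\in B}\Big(\frac{y_j}{y_j^\gamma}\Big)^d-d\prod_{j\in B}\frac{y_j}{y_j^\gamma}\Big\}.
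\]
By the arithmetic--geometric mean inequality this is nonnegative, and it vanishes exactly when $y$ is a multiple of $y^\gamma$.

For the third, choose a $d$-set $B_\gamma\subset I_\gamma$ for each $\gamma$. Let $\mu_\gamma=f\{x^\gamma;Q(y^\gamma),b(y^\gamma)\}$, and put
\[
F_3=f\{x;Q(y),b(y)\}-\sum_\gamma\mu_\gamma\prod_{j\in B_\gamma}\frac{y_j}{y_j^\gamma}.
\]
At $y=0$ this is $\sum_az_a^d/d$, which is positive for $x\ge0$ unless $x=0$. At $y=y^\gamma$ it is $f\{x;Q(y^\gamma),b(y^\gamma)\}-\mu_\gamma$, which is nonnegative for $x\ge0$ and vanishes exactly at the row permutations of $x^\gamma$. By homogeneity, $F_3\ge0$ at all points of the orthant where $F_1=F_2=0$. The common zero set $\W\subset\R_+^p$ of the three forms is the finite union of the rays through the points $(x,y^\gamma)$, with $x$ a row permutation of $x^\gamma$.

Let $T\in K(\W)$, and let $T=\sum_jv_j^{\otimes d}$ be any decomposition with $v_j\ge0$. Then $\sum_jF_i(v_j)=0$ for $i=1,2,3$. Using these equations in order shows that every $v_j$ lies in $\W$. The cone $K(\W)$ has dimension $h(\W)$, so it is not contained in the finitely many subspaces spanned by fewer than $h(\W)$ of its generators. A tensor in $K(\W)$ outside them has cp-rank at least $h(\W)$.

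It remains to bound $h(\W)$. Let $G$ be a form of degree $d$ which vanishes on $\W$, has no term in $y$ alone, and has no term $x_{ia}^d$. Choose any $d$ rows of $x$ and set the others to zero. After renumbering the chosen rows, the restriction of $G$ belongs to $\mathcal G$. It vanishes at every $(x^\gamma,y^\gamma)$, because $\W$ is invariant under row permutations, and so it is zero by Lemma \ref{lem:points}(ii). Every monomial of degree $d$ involves at most $d$ rows, and hence $G=0$.

A form vanishing on $\W$ is therefore determined by its $D(m)$ coefficients of monomials in $y$ and its $kr$ coefficients of pure powers $x_{ia}^d$. Consequently
\[
h(\W)\ge D(p)-kr-D(m)\ge D(p)-p-c_d.
\]
Proposition \ref{prop:rank} supplies the vector $X$. \hfill$\square$\medskip

\noindent{\em Proof of Corollary \ref{cor:extremes}:}
For (i), let $\W$ be the common zero set in $\R_+^p$ of the monomials indexing zero entries of $\Sigma_X^{(d)}$. Then $\W$ is $\R^p$-invariant, $h(\W)\le N$ and $\Sigma_X^{(d)}\in K(\W)$. Proposition \ref{prop:scale} applies.

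For (ii), the tensor is a weakly continuous function of the angular measure, and each $K_q(\R_+^p)$ is closed. The bound of Proposition \ref{prop:lower} therefore holds on a weak neighborhood of the angular measure found there. Measures with smooth positive densities are weakly dense. \hfill$\square$\medskip

\noindent{\em Proof of Corollary \ref{cor:cubature}:}
Put $p=n+1$ and use barycentric coordinates $w$. Polynomials of degree at most $d$ on the simplex are then the forms of degree $d$ in $w$. The least number of nodes for a measure $\mu$ is thus the cp-rank of $\int w^{\otimes d}\,{\rm d}\mu(w)$, and every completely positive tensor arises in this way. Now apply (\ref{main}). \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N. and Spencer, J. H. (2016). {\em The Probabilistic Method}, 4th edition. Wiley.
\item Bomze, I. M., Schachinger, W. and Ullrich, R. (2015). New lower bounds and asymptotics for the cp-rank. {\em SIAM J. Matrix Anal. Appl.} 36, 20--37.
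\item Cooley, D. and Thibaud, E. (2019). Decompositions of dependence for high-dimensional extremes. {\em Biometrika} 106, 587--604. Numbering follows arXiv:1612.07190.
\item di Dio, P. J. and Kummer, M. (2021). The multidimensional truncated moment problem: Carath\'eodory numbers from Hilbert functions. {\em Math. Ann.} 380, 267--291.
\item di Dio, P. J. and Schm\"udgen, K. (2018). The multidimensional truncated moment problem: Carath\'eodory numbers. {\em J. Math. Anal. Appl.} 461, 1606--1638.
\item Foug\`eres, A.-L., Mercadier, C. and Nolan, J. P. (2013). Dense classes of multivariate extreme value distributions. {\em J. Multivariate Anal.} 116, 109--129.
\item Larsson, M. and Resnick, S. I. (2012). Extremal dependence measure and extremogram: the regularly varying case. {\em Extremes} 15, 231--256.
\item Lavi, Y. (2026). A linear gap for the maximal cp-rank. arXiv:2610.02289.
\item Qi, L., Xu, C. and Xu, Y. (2014). Nonnegative tensor factorization, completely positive tensors, and a hierarchical elimination algorithm. {\em SIAM J. Matrix Anal. Appl.} 35, 1227--1241.
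\item Reznick, B. (1989). Forms derived from the arithmetic-geometric inequality. {\em Math. Ann.} 283, 431--464.
\item Richter, H. (1957). Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten. {\em Bl. Deutsch. Ges. Versicherungsmath.} 3, 147--161.
\item Riener, C. and Schweighofer, M. (2018). Optimization approaches to quadrature: new characterizations of Gaussian quadrature on the line and quadrature with few nodes on plane algebraic curves, on the plane and in higher dimensions. {\em J. Complexity} 45, 22--54.
\item Schachinger, W. (2020). Lower bounds for maximal cp-ranks of completely positive matrices and tensors. {\em Electron. J. Linear Algebra} 36, 519--541.
\item Shaked-Monderer, N., Berman, A., Bomze, I. M., Jarre, F. and Schachinger, W. (2015). New results on the cp-rank and related properties of co(mpletely) positive matrices. {\em Linear Multilinear Algebra} 63, 384--396.
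\item Shaked-Monderer, N., Bomze, I. M., Jarre, F. and Schachinger, W. (2013). On the cp-rank and minimal cp factorizations of a completely positive matrix. {\em SIAM J. Matrix Anal. Appl.} 34, 355--368.
\item Tchakaloff, V. (1957). Formules de cubatures m\'ecaniques \`a coefficients non n\'egatifs. {\em Bull. Sci. Math.} 81, 123--134.
\end{list}

\end{document}
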